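\documentclass{ifacconf}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{problem}{\bf Problem}[section]
\newtheorem{example}{\bf Example}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\hankel}[1]{\mathcal{H}_{#1}}
\newcommand{\toep}[1]{\mathcal{T}_{#1}}
\newcommand{\ctrb}{\mathcal{C}}
\newcommand{\gm}{\operatorname{gm}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\exampleend}{\unskip\hfill\hbox{$\bullet$}}
\newcommand{\proofend}{\unskip\hfill\hbox{$\blacksquare$}}

\begin{document}
\begin{frontmatter}

\title{A Volume Form of the Robust Fundamental Lemma, Optimal up to a Constant for Every Single-input System}
\author{Claude}
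\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantitative versions of Willems' fundamental lemma bound the singular values of a data matrix from below in terms of the excitation level of the input. We ask how far such bounds can be improved when controllability is measured by the Kalman matrix. We consider noise-free state data with the inputs projected out, and compare the geometric mean of its singular values with that of the Kalman matrix. For every controllable single-input system with $n$ states, we determine the best constant in this comparison up to a universal factor. It is the reciprocal of the largest value of $|\det p(A)|^{1/n}$, where $A$ is the state matrix and $p$ is a real polynomial of unit norm whose degree is at most the excitation order required by the fundamental lemma. At order $n+1$, the constant is at least $1/(4\sqrt{n+1})$ whenever the spectral radius is at most one, a class on which earlier bounds can be exponentially small. For a chain of integrators it is asymptotic to $1/\sqrt{n+1}$. Two examples mark the limits of the result: the worst-case loss is exponential in $n$ if the geometric mean is replaced by the weakest direction relative to the Kalman matrix, or if a second input is allowed.
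\end{abstract}

\end{frontmatter}

%===============================================================================
\section{Introduction}

A persistently exciting input applied to a controllable linear system produces an input/state data matrix of full row rank, whatever the initial state. This is the content of the fundamental lemma \citep{Willems05,vanWaarde20}, on which much of data-driven control rests. The order of excitation that it requires cannot be lowered in general \citep{Markovsky23,Shakouri25}.

\citet{Coulson22} turned the rank statement into an inequality. For a system with $n$ states, if the input Hankel matrix of depth $n+1$ has smallest singular value $\alpha$, then the data matrix has smallest singular value at least $\alpha\rho/\sqrt{n+1}$. Here $\rho$ measures the controllability of a family of augmented systems. \citet{Coulson23} extended the approach to input/output data. Building on \citet{Green86}, \citet{Berberich23} proved a stronger matrix inequality in terms of the Kalman controllability matrix and the characteristic polynomial. \citet{Wang26} use the same argument under disturbances. \citet{Peregudin26} relate the noise tolerance of pulse experiments from the zero state to the Kalman matrix, with constants that depend on the dimension.

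Relative to the Kalman matrix, the inequalities of \citet{Coulson22} and \citet{Berberich23} can lose a factor exponential in $n$. They do so even on geometric average over all singular values, and even for a chain of integrators. This raises the question of how much of the loss is real.

We answer it for the geometric mean, which measures the volume spanned by the data. For each controllable single-input system we find the best possible bound up to a universal factor, by proving an inequality and constructing experiments that match it (Theorem~\ref{thm:main}). If the spectral radius is at most one, the exponential loss disappears. What remains is a factor of order $\sqrt{n+1}$, and for integrators this factor is asymptotically exact (Theorem~\ref{thm:explicit}). In contrast, the exponential loss is real for the weakest direction, and with two inputs it is real for the volume as well (Theorem~\ref{thm:limits}). As in \citet{Coulson22}, the trajectories are noise-free and the initial state is arbitrary.

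Section~\ref{sec:problem} recalls the known bounds and poses the problem. Section~\ref{sec:main} solves it, Section~\ref{sec:examples} evaluates the answer on examples, and Section~\ref{sec:conclusion} lists what remains open.

\textit{Notation}: The vector $u_{[i,j]}$ stacks $u(i),\dots,u(j)$. The Hankel matrix $\hankel{k}(u_{[i,j]})$ has columns $u_{[t,t+k-1]}$ for $t=i,\dots,j-k+1$. For a real matrix $M$ with $k$ rows, $\sigma_1(M)\leq\dots\leq\sigma_k(M)$ are the square roots of the eigenvalues of $MM^\top$, and
\[
\gm(M)\defeq\det(MM^\top)^{1/(2k)}
\]
is their geometric mean. We write $\|M\|$, $\|M\|_F$, $M^\dagger$ and $M^*$ for the spectral norm, Frobenius norm, pseudoinverse and conjugate transpose. Vertical stacking is written $[\,\cdot\,;\cdot\,]$. For $y\in\real^d$, the matrix $\toep{k}(y)\in\real^{(d+k-1)\times k}$ has columns $[0_j;y;0_{k-1-j}]$ for $j=0,\dots,k-1$. A scalar polynomial $p$ is identified with its coefficient vector, so $\|p\|$ is also its $L^2$ norm on the unit circle with normalized measure.

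%===============================================================================
\section{Problem Statement}\label{sec:problem}

We study the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)
\end{equation}
with $x(t)\in\real^n$ and $u(t)\in\real^m$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and let $a(z)=\sum_ja_jz^j=\prod_k(z-\lambda_k)$. The Kalman matrix is
\[
\ctrb=\ctrb(A,B)\defeq\begin{bmatrix}B&AB&\cdots&A^{n-1}B\end{bmatrix}.
\]
We use the excitation measure of \citet{Coulson22}.

\begin{definition}
For $\alpha>0$, the input $u_{[0,T-1]}$ is $\alpha$-persistently exciting of order $k$ if $\sigma_1(\hankel{k}(u_{[0,T-1]}))\geq\alpha$.
\end{definition}

Fix a depth $L\geq1$ and put $N\defeq n+L$. For a trajectory of~\eqref{eq:sys}, define
\[
\begin{aligned}
X&\defeq\hankel{1}(x_{[0,T-L]}), & U&\defeq\hankel{L}(u_{[0,T-1]}),\\
Z&\defeq[X;U], & X_\perp&\defeq X(I-U^\dagger U).
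\end{aligned}
\]
The fundamental lemma says that $Z$ has full row rank when $(A,B)$ is controllable and the input is persistently exciting of order $N$. If the excitation level is $\alpha$, then $UU^\top\succeq\alpha^2I$, and $X_\perp X_\perp^\top$ is the Schur complement of $UU^\top$ in $ZZ^\top$. Hence
\[
\det(ZZ^\top)=\det(UU^\top)\det(X_\perp X_\perp^\top),
\]
so the substance of the lemma lies in $X_\perp$.

To state the known bounds, consider a unit vector $(\xi,\eta)\in\real^{n+m}$. Let $\Theta_{\xi,\eta}$ be the matrix that maps $(x(0),u_{[0,n]})$ to $(\xi^\top x(t)+\eta^\top u(t))_{t=0}^n$, and let $\rho$ be the minimum of $\sigma_1(\Theta_{\xi,\eta})$ over all such vectors. Also set
\[
M\defeq\begin{bmatrix}0&\ctrb\\ I_m&0\end{bmatrix}(\bar D\otimes I_m),\qquad
\bar D\defeq\frac{1}{\|a\|}\,[a_{i+j}]_{i,j=0}^n,
\]
where $a_j=0$ for $j>n$.

\begin{theorem}\label{thm:known}
Let $L=1$, let $(A,B)$ be controllable, and let the input be $\alpha$-persistently exciting of order $n+1$. Then
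\begin{enumerate}[(i)]
\item $\sigma_1(Z)\geq\alpha\rho/\sqrt{n+1}$ \citep[Theorem~3.1]{Coulson22};
\item $ZZ^\top\succeq\frac{\alpha^2}{n+1}MM^\top$ \citep[Theorem~III.2]{Berberich23}.
\end{enumerate}
\end{theorem}

Part (ii) implies part (i), because the Cayley--Hamilton theorem gives $a^\top\Theta_{\xi,\eta}/\|a\|=[\,0\;\;[\xi^\top\,\eta^\top]M\,]$. Neither result identifies the best constant relative to $\ctrb$. The next example singles out the quantity for which we shall find it.

\begin{example}\label{ex:volume}
Let $L=1$ and let $Z$ have full row rank. Suppose that $y(t)=\xi^\top x(t)+\eta^\top u(t)$ is measured with independent standard Gaussian errors, where $\xi$ and $\eta$ are unknown. The least squares estimate of $\xi$ has covariance $(X_\perp X_\perp^\top)^{-1}$. Its confidence ellipsoids therefore have volume proportional to $\gm(X_\perp)^{-n}$. This is the determinant criterion of experiment design, which can rank inputs quite differently from the smallest eigenvalue \citep{Mareels87}. A change of state coordinates multiplies $\gm(X_\perp)$ and $\gm(\ctrb)$ by the same number, so their ratio is intrinsic to the experiment. \exampleend
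\end{example}

\begin{problem}\label{prob:main}
Let $m=1$ and let $(A,B)$ be controllable. Find the largest constant $\kappa_L(A)$ such that
\begin{equation}\label{eq:kappa}
\gm(X_\perp)\geq\kappa_L(A)\,\alpha\,\gm(\ctrb)
\end{equation}
for all $\alpha>0$ and all trajectories of~\eqref{eq:sys}, of any length and initial state, whose input is $\alpha$-persistently exciting of order $N$.
\end{problem}

The constant does not depend on $B$, since controllable single-input pairs with the same characteristic polynomial are similar. For $m=1$, the matrix $M$ is square, its last row has unit norm, and $|\det M|=|\det\ctrb|/\|a\|^{n+1}$. Taking Schur complements in Theorem~\ref{thm:known}(ii) thus gives the benchmark
\begin{equation}\label{eq:benchmark}
\kappa_1(A)\geq\frac{1}{\sqrt{n+1}\;\|a\|^{(n+1)/n}}.
\end{equation}
For $a(z)=(z-1)^n$ we have $\|a\|^2=\binom{2n}{n}$, so this bound decays like $2^{-n}$ up to polynomial factors.

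%===============================================================================
\section{Main Result}\label{sec:main}

The answer is expressed through the following function of the spectrum.

\begin{definition}\label{def:omega}
The resonance index of $A$ at order $N$ is
\[
\omega_N(A)\defeq\max_p\,|\det p(A)|^{1/n}=\max_p\prod_{k=1}^n|p(\lambda_k)|^{1/n},
\]
where $p$ ranges over the real polynomials with $\deg p\leq N$ and $\|p\|=1$.
\end{definition}

The choice $p=1$ shows that $\omega_N(A)\geq1$. We prepare the main theorem with four lemmas. The first two bound $\gm(X_\perp)$ from below and hold for any $m$. The other two construct poor experiments.

The lower bounds all come from test matrices. If a complex matrix $Y$ with $n$ columns satisfies $UY=0$, then $XY=X_\perp Y$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $|\det XY|^2\leq\det(X_\perp X_\perp^\top)\det(Y^*Y)$. By the arithmetic--geometric mean inequality,
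\begin{equation}\label{eq:test}
|\det XY|^{1/n}\leq\gm(X_\perp)\,\|Y\|_F/\sqrt n.
\end{equation}

Let the input be $\alpha$-persistently exciting of order $N$. Put $K\defeq T-N+1$ and
\[
\begin{gathered}
H\defeq\hankel{N}(u_{[0,T-1]}),\qquad H_-\defeq\hankel{N-1}(u_{[0,T-1]}),\\
X_0\defeq\hankel{1}(x_{[0,K]}).
\end{gathered}
\]
Then $H$ has $K$ columns, $H_-$ and $X_0$ have $K+1$, and $X$ and $U$ have $K+n$. If $\epsilon\in\ker H_-$, then $\sum_t\epsilon_tu(t+i)=0$ for $0\leq i\leq N-2$. Consequently, the vectors $\sum_t\epsilon_tx(t+i)$, $0\leq i<n$, form a free response of~\eqref{eq:sys}. In matrix form,
\begin{equation}\label{eq:free}
U\toep{n}(\epsilon)=0,\qquad X\toep{n}(\epsilon)=\ctrb(A,X_0\epsilon).
\end{equation}

We now produce useful elements of $\ker H_-$. Fix a unit vector $v\in\real^m$ and put $b\defeq Bv$. Define
\[
\begin{bmatrix}g_0&\cdots&g_{N-1}\end{bmatrix}\defeq H^\dagger(I_N\otimes v),
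\]
a matrix of norm at most $1/\alpha$. With $g_{-1}=g_N=0$, set
\[
\gamma_j\defeq[0;g_j]-[g_{j-1};0],\qquad
\Gamma\defeq\begin{bmatrix}\gamma_0&\cdots&\gamma_N\end{bmatrix}.
\]
Then $\|\Gamma\|\leq2/\alpha$. The vector polynomials $g(z)\defeq\sum_jg_jz^j$ and $\gamma(z)\defeq\sum_j\gamma_jz^j$ satisfy
\begin{equation}\label{eq:gamma}
\gamma(z)=[0;g(z)]-z\,[g(z);0].
\end{equation}

\begin{lemma}\label{lem:gamma}
With these definitions,
\begin{enumerate}[(i)]
\item $H_-\Gamma=0$;
\item $\sum_{j=0}^NA^jX_0\gamma_j=b$;
\item $\rank\Gamma\leq2m+2$.
\end{enumerate}
\end{lemma}

\begin{pf}
Since $HH^\dagger=I$, we have $\sum_t(g_j)_tu(t+i)=\delta_{ij}v$ for $0\leq i\leq N-1$ and $-1\leq j\leq N$. For $0\leq i\leq N-2$, block $i$ of $H_-\gamma_j$ is therefore $(\delta_{i+1,j}-\delta_{i,j-1})v=0$. This proves~(i).

Let $s_j\defeq\sum_t(g_j)_tx(t)$. By~\eqref{eq:sys},
\[
X_0\gamma_j=As_j+\delta_{0j}b-s_{j-1}.
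\]
Multiply by $A^j$ and sum over $j$. Since $s_{-1}=s_N=0$, the sum telescopes to~(ii).

For~(iii), regard rows as column vectors and let $\mathcal R$ be the row space of $H_-$. Let $h$ be a row of $H$ in block $i$. If $i\geq1$, then $[0;h]$ agrees with a row of $H_-$ except in its first entry. If $i\leq N-2$, then $[h;0]$ agrees with a row of $H_-$ except in its last entry. Let $\mathcal S$ be spanned by the first and last coordinate vectors, the $m$ vectors $[0;h]$ with $i=0$, and the $m$ vectors $[h;0]$ with $i=N-1$. Each $g_j$ lies in the row space of $H$, so $\gamma_j\in\mathcal R+\mathcal S$. By~(i), also $\gamma_j\perp\mathcal R$. Thus all $\gamma_j$ lie in the orthogonal projection of $\mathcal S$ onto $\mathcal R^\perp$, which has dimension at most $2m+2$.
\proofend
\end{pf}

Part~(iii) is an instance of the known low displacement rank of Hankel pseudoinverses \citep{Heinig93}. Together with~(ii), it says that $b$ can be recovered from at most $2m+2$ free responses contained in the data, however large $n$ is. The next lemma combines these responses by a triangular argument in the spirit of Oppenheim's determinant inequality.

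\begin{lemma}\label{lem:lower}
Let the input be $\alpha$-persistently exciting of order $N$, and let $b=Bv$ with $\|v\|=1$. There is a vector $c(z)$ of $2m+2$ real polynomials of degree at most $N$ such that
\begin{enumerate}[(i)]
\item $\|\theta^\top c\|\leq2/\alpha$ for every unit vector $\theta\in\real^{2m+2}$;
\item $\|c(\lambda)\|\leq2\sqrt N\max\{1,|\lambda|\}^N/\alpha$ for every $\lambda\in\complex$;
\item $\gm(\ctrb(A,b))\leq\sqrt{2m+2}\,\gm(X_\perp)\prod_k\|c(\lambda_k)\|^{1/n}$.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $\epsilon^{(1)},\dots,\epsilon^{(r)}$ be a real orthonormal basis of the image of $\Gamma$. By Lemma~\ref{lem:gamma}, these vectors lie in $\ker H_-$ and $r\leq2m+2$. Write $\gamma(z)=\sum_{l=1}^rc_l(z)\epsilon^{(l)}$, and set $c_l=0$ for $l>r$. Then~(i) follows from $\|\Gamma\|\leq2/\alpha$. By~\eqref{eq:gamma},
\[
\|c(\lambda)\|=\|\gamma(\lambda)\|\leq\frac{1+|\lambda|}{\alpha}\Bigl(\sum_{j=0}^{N-1}|\lambda|^{2j}\Bigr)^{1/2},
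\]
which gives~(ii).

For~(iii), we may assume that $\ctrb_b\defeq\ctrb(A,b)$ is invertible. Then $X_0\epsilon^{(l)}=\phi_l(A)b$ for some polynomials $\phi_l$, and Lemma~\ref{lem:gamma}(ii) reads $\sum_lc_l(A)\phi_l(A)b=b$. As $b$ is a cyclic vector, $\sum_lc_l(A)\phi_l(A)=I$. Hence
\begin{equation}\label{eq:bezout}
\sum_{l=1}^rc_l(\lambda_k)\phi_l(\lambda_k)=1,\qquad k=1,\dots,n.
\end{equation}
In particular $c(\lambda_k)\neq0$. Take a Schur decomposition $\ctrb_b^{-1}A\ctrb_b=QRQ^*$, with $Q$ unitary and $R$ upper triangular with diagonal $\lambda_1,\dots,\lambda_n$. Define
\[
\Lambda_l\defeq\operatorname{diag}\Bigl(\frac{c_l(\lambda_k)}{\|c(\lambda_k)\|}\Bigr)_{k=1}^n,\quad
Y\defeq\sum_{l=1}^r\toep{n}(\epsilon^{(l)})Q\Lambda_l.
\]
The matrix $[Q\Lambda_1;\dots;Q\Lambda_r]$ has orthonormal columns, so
\[
\|Y\|_F^2\leq\sum_{l=1}^r\|\toep{n}(\epsilon^{(l)})\|_F^2=rn.
\]
By~\eqref{eq:free}, we have $UY=0$ and
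\[
XY=\sum_{l=1}^r\phi_l(A)\ctrb_bQ\Lambda_l=\ctrb_bQ\sum_{l=1}^r\phi_l(R)\Lambda_l.
\]
The last sum is upper triangular. By~\eqref{eq:bezout}, its diagonal entries are $1/\|c(\lambda_k)\|$. Therefore $|\det XY|=|\det\ctrb_b|/\prod_k\|c(\lambda_k)\|$, and~\eqref{eq:test} gives~(iii).
\proofend
\end{pf}

We turn to poor experiments, for $m=1$. Let $S$ be the shift, $(Su)(t)=u(t+1)$. For a real sequence $u(0),u(1),\dots$, put
\[
G(k)\defeq\sum_{t=0}^ku_{[t,t+N-1]}u_{[t,t+N-1]}^\top.
\]
A subscript $j$ on $G(k)$, or on a limit $G$ of such matrices, denotes the leading $j\times j$ block. We generate the input by an autonomous system and choose the initial state that suppresses the plant's own modes. \citet{Markovsky23} use this device to explain loss of rank. Here the generator has one more mode than loss of rank requires, and we compute the resulting determinant.

\begin{lemma}\label{lem:steady}
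Let $m=1$ and let $(A,B)$ be controllable. Let $\chi(z)=\sum_{j=0}^N\chi_jz^j$ be real, with $\chi_N\neq0$ and $\det\chi(A)\neq0$. Suppose that $\chi(S)u=0$, and that either $G(k)$ or $G(k)/k$ converges to a matrix $G\succeq I$. Then
\[
\kappa_L(A)\leq\frac{|\chi_N|}{|\det\chi(A)|^{1/n}}\Bigl(\frac{\det G}{\det G_L}\Bigr)^{1/(2n)}.
\]
\end{lemma}

\begin{pf}
Write $\chi(z)-\chi(w)=(z-w)\sum_{j=0}^{N-1}q_j(w)z^j$. The polynomial $q_j$ has degree $N-1-j$ and leading coefficient $\chi_N$. Define
\[
x(t)\defeq-\chi(A)^{-1}\sum_{j=0}^{N-1}q_j(A)B\,u(t+j).
\]
Then $(S-A)x=-\chi(A)^{-1}(\chi(S)-\chi(A))Bu=Bu$, so $(u,x)$ is a trajectory of~\eqref{eq:sys}.

Truncate it at a large length $T$. The first $L$ rows of $\hankel{N}(u_{[0,T+n-1]})$ form $U$. Let $V$ consist of the other $n$ rows. Then
\[
X_\perp=-\chi(A)^{-1}\Phi\,V(I-U^\dagger U),
\]
where $\Phi\defeq[\,q_L(A)B\;\cdots\;q_{N-1}(A)B\,]$. The polynomials in $\Phi$ have degrees $n-1,\dots,0$, so $|\det\Phi|=|\chi_N|^n|\det\ctrb|$. The Gram matrix of $[U;V]$ is $G(T-L)$. Thus
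\[
\frac{\gm(X_\perp)}{\gm(\ctrb)}=\frac{|\chi_N|}{|\det\chi(A)|^{1/n}}\Bigl(\frac{\det G(T-L)}{\det G_L(T-L)}\Bigr)^{1/(2n)}.
\]
The truncated input is $\alpha$-persistently exciting of order $N$ with $\alpha^2=\sigma_1(G(T-N))$. Divide by $\alpha$ and let $T\to\infty$. A common scaling of the Gram matrices cancels in the quotient, and $\sigma_1(G)\geq1$, so the claim follows.
\proofend
\end{pf}

It remains to find an input with prescribed modes for which $G\succeq I$ and $\det G$ is small. We obtain it from an analytic function with prescribed real part, an idea from two-weight inequalities for conjugate functions \citep{Koosis80}.

\begin{lemma}\label{lem:input}
Let $\chi$ be a real polynomial of degree $N$ with all roots in the open unit disc and with $|\chi|\geq1$ on the unit circle. There is a real square-summable sequence $u$ with $\chi(S)u=0$ such that $G\defeq\lim_kG(k)$ satisfies
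\[
G\succeq I,\qquad\Bigl(\frac{\det G}{\det G_L}\Bigr)^{1/(2n)}\leq\|\chi\|^4.
\]
\end{lemma}

\begin{pf}
On the unit circle write $|\chi(z)|^2=\sum_{|j|\leq N}w_jz^j$, where $w_j=w_{-j}$ is real. Set
\[
\Omega(z)\defeq w_0+2\sum_{j=1}^Nw_jz^j.
\]
Then $\operatorname{Re}\Omega=|\chi|^2$ on the circle, and $\Omega(0)=\|\chi\|^2$. Let $P_-$ be the orthogonal projection of $L^2$ onto the closed span of $z^{-1},z^{-2},\dots$. Define $u$ by $P_-(\Omega/\chi)=\sum_{t\geq0}u(t)z^{-t-1}$. For every polynomial $f$,
\[
P_-(\Omega f/\chi)=\sum_{t\geq0}(f(S)u)(t)\,z^{-t-1}.
\]
The choice $f=\chi$ gives $\chi(S)u=0$.

Now let $f$ be real with $\deg f<N$. Then $f^\top Gf=\|P_-(\Omega f/\chi)\|^2$. The function $f/\chi$ is strictly proper with poles in the open disc, so it lies in the range of $P_-$. Also $\|f/\chi\|\leq\|f\|$. Hence
\[
\begin{aligned}
\|f\|^2&=\operatorname{Re}\langle\Omega f/\chi,f/\chi\rangle
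=\operatorname{Re}\langle P_-(\Omega f/\chi),f/\chi\rangle\\
&\leq(f^\top Gf)^{1/2}\,\|f\|.
\end{aligned}
\]
This proves $G\succeq I$.

Let $F$ be the $2N\times2N$ lower triangular Toeplitz matrix that represents multiplication by $\Omega$ modulo $z^{2N}$. We have $f^\top Gf\leq\|\Omega f\|^2$ and $\deg(\Omega f)<2N$. Thus $G$ is bounded above by the leading $N\times N$ block of $F^\top F$. For every real polynomial $y$ of degree less than $2N$,
\[
y^\top Fy=\operatorname{Re}\langle\Omega y,y\rangle=\|\chi y\|^2\geq\|y\|^2,
\]
so $F^\top F\succeq I$. The Schur complement of the leading block is then also at least $I$. It follows that
\[
\det G\leq\det(F^\top F)=\Omega(0)^{4N}=\|\chi\|^{8N}.
\]

Finally, put $d_j\defeq\det G_{j+1}/\det G_j$ for $0\leq j<N$, with $\det G_0=1$. This is the minimum of $\sum_{t\geq0}(f(S)u)(t)^2$ over real monic $f$ of degree $j$. Replacing $f$ by $zf$ deletes the first term of the sum, so $d_0\geq\dots\geq d_{N-1}$. Therefore
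\[
\frac{\det G}{\det G_L}=d_L\cdots d_{N-1}\leq(\det G)^{n/N}\leq\|\chi\|^{8n},
\]
as claimed.
\proofend
\end{pf}

We can now solve Problem~\ref{prob:main} up to a universal factor.

\begin{theorem}\label{thm:main}
Let $m=1$, let $(A,B)$ be controllable, and let $L\geq1$. With $N=n+L$,
\[
\frac{1}{14\,\omega_N(A)}\leq\kappa_L(A)\leq\frac{49}{\omega_N(A)}.
\]
\end{theorem}

\begin{pf}
\emph{Lower bound.} Let $\theta$ be uniformly distributed on the unit sphere of $\real^d$. For a unit vector $y\in\complex^d$,
\[
|\theta^\top y|^2=(\theta^\top\operatorname{Re}y)^2+(\theta^\top\operatorname{Im}y)^2
\]
is a convex combination of two random variables distributed as $\theta_1^2$. By concavity of the logarithm, every nonzero $y\in\complex^d$ satisfies
\begin{equation}\label{eq:average}
\mathbb E\log|\theta^\top y|\geq\log\|y\|+\mathbb E\log|\theta_1|.
\end{equation}
For $d=4$,
\[
\mathbb E\log|\theta_1|=\frac2\pi\int_{-1}^1\sqrt{1-s^2}\,\log|s|\,ds=-\log(2\sqrt e).
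\]
Take $c$ from Lemma~\ref{lem:lower} with $v=1$. It has four components. By part~(i) of that lemma and Definition~\ref{def:omega}, every unit $\theta$ satisfies
\[
\prod_k|\theta^\top c(\lambda_k)|^{1/n}\leq2\omega_N(A)/\alpha.
\]
Taking logarithms and averaging by~\eqref{eq:average}, we get
\[
\prod_k\|c(\lambda_k)\|^{1/n}\leq4\sqrt e\,\omega_N(A)/\alpha.
\]
Lemma~\ref{lem:lower}(iii) now gives $\alpha\gm(\ctrb)\leq8\sqrt e\,\omega_N(A)\gm(X_\perp)$, and $8\sqrt e<14$.

\emph{Upper bound.} Let $p$ be a maximizer in Definition~\ref{def:omega}, rescaled so that $\|p\|=1/8$. Then $|\det p(A)|^{1/n}=\omega_N(A)/8$. By the Fej\'er--Riesz theorem, there is a real polynomial $\psi$ of degree at most $N$, with all roots in the open unit disc, such that
\[
|\psi|^2=\tfrac98+9|p|^2=(1+|p|)^2+8\bigl(|p|-\tfrac18\bigr)^2
\]
on the unit circle. After multiplication by a power of $z$, we may assume that $\deg\psi=N$. Note that $\|\psi\|=9/8$ and that $|\psi|\geq1+|p|$ on the circle.

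For $\tau\in[-1,1]$, let $\chi\defeq\psi+\tau p$. Then $\|\chi\|\leq5/4$, and $|\chi|\geq1$ on the circle. By Rouch\'e's theorem, $\chi$ has $N$ roots in the open disc, so its degree is exactly $N$.

As a function of $\tau$, $\det\chi(A)$ is a real polynomial of degree $n$ with leading coefficient $\det p(A)$. By Chebyshev's theorem, a monic polynomial of degree $n$ has maximum modulus at least $2^{1-n}$ on $[-1,1]$. We can therefore fix $\tau$ so that $|\det\chi(A)|^{1/n}\geq\omega_N(A)/16$. Lemmas~\ref{lem:steady} and~\ref{lem:input}, with $|\chi_N|\leq\|\chi\|$, yield
\[
\kappa_L(A)\leq\frac{\|\chi\|^5}{|\det\chi(A)|^{1/n}}\leq\frac{16\,(5/4)^5}{\omega_N(A)},
\]
and $16(5/4)^5<49$.
\proofend
\end{pf}

The theorem needs no assumption on stability, diagonalizability or $\|A\|$. It also covers input/output data. Let $y=Cx+Du$, and suppose that the $L$-step observability matrix $\mathcal O$ has rank $n$. Then
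\[
\hankel{L}(y_{[0,T-1]})(I-U^\dagger U)=\mathcal OX_\perp,
\]
which is the matrix factorized in subspace identification \citep{Verhaegen92}. The product $\mathcal O\ctrb$ is a Hankel matrix of Markov parameters. In both cases, multiplication by $\mathcal O$ scales the product of the $n$ nonzero singular values by $\det(\mathcal O^\top\mathcal O)^{1/2}$. Hence $\kappa_L(A)$ is also the best constant for comparing the geometric means of their nonzero singular values.

Our next result gives explicit constants. Let
\[
\mu(A)\defeq\prod_{k=1}^n\max\{1,|\lambda_k|\}
\]
be the Mahler measure. It equals one exactly when the spectral radius is at most one.

\begin{theorem}\label{thm:explicit}
Let $L\geq1$ and $N=n+L$.
\begin{enumerate}[(i)]
\item For any $m$, any unit vector $v\in\real^m$, and any trajectory whose input is $\alpha$-persistently exciting of order $N$,
\[
\gm(X_\perp)\geq\frac{\alpha\,\gm(\ctrb(A,Bv))}{\sqrt{8(m+1)N}\;\mu(A)^{N/n}}.
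\]
In particular, for controllable single-input systems,
\begin{equation}\label{eq:mahler}
\kappa_L(A)\geq\frac{1}{4\sqrt N\,\mu(A)^{N/n}}.
\end{equation}
\item If $m=1$, $(A,B)$ is controllable and $a(z)=(z-1)^n$, then
\[
\frac{n}{(n+1)N}\leq(n+1)^{1/n}\kappa_L(A)^2\leq\frac1{N+1}.
\]
Thus $\sqrt N\,\kappa_L(A)\to1$ as $n\to\infty$, uniformly in $L$.
\end{enumerate}
\end{theorem}

\begin{pf}
Part~(i) follows by inserting Lemma~\ref{lem:lower}(ii) into Lemma~\ref{lem:lower}(iii).

For the lower bound in~(ii), take $v=1$. By Lemma~\ref{lem:gamma}(ii), the vector $B-X_0\gamma(1)$ lies in the image of $A-I$. Since $B$ is cyclic, $X_0\gamma(1)=\phi(A)B$ for a polynomial with $\phi(1)=1$. All eigenvalues equal one, so $\det\phi(A)=1$. By~\eqref{eq:free},
\[
U\toep{n}(\gamma(1))=0,\qquad\det\bigl(X\toep{n}(\gamma(1))\bigr)=\det\ctrb.
\]
By~\eqref{eq:gamma}, $\toep{n}(\gamma(1))=\toep{n+1}(g(1))\Delta$ with $\Delta\defeq\toep{n}([-1;1])$. The tridiagonal matrix $\Delta^\top\Delta$ has determinant $n+1$. Put
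\[
Y\defeq\toep{n+1}(g(1))\,\Delta(\Delta^\top\Delta)^{-1/2}.
\]
Then $UY=0$ and $|\det XY|=|\det\ctrb|/\sqrt{n+1}$. Since $\Delta(\Delta^\top\Delta)^{-1/2}$ has orthonormal columns,
\[
\|Y\|_F^2\leq(n+1)\|g(1)\|^2\leq(n+1)N/\alpha^2.
\]
The lower bound now follows from~\eqref{eq:test}.

For the upper bound, let $u(t)=N$ when $N+1$ divides $t$, and $u(t)=-1$ otherwise. Then $\chi(S)u=0$ for $\chi(z)=1+z+\dots+z^N$, and $\det\chi(A)=(N+1)^n$. With $\mathbf 1\in\real^N$ the all-ones vector,
\[
G(k)/k\to G=(N+1)I-\mathbf 1\mathbf 1^\top\succeq I.
\]
Since $\det G_j=(N+1)^{j-1}(N+1-j)$, we have $\det G/\det G_L=(N+1)^n/(n+1)$. Lemma~\ref{lem:steady} completes the proof.
\proofend
\end{pf}

For $L=1$, inequality~\eqref{eq:mahler} is the benchmark~\eqref{eq:benchmark} with $\|a\|$ replaced by $\mu(A)$, at the cost of a factor four. One always has $\mu(A)\leq\|a\|$ by Landau's inequality, and the ratio can be exponential. Among single-input systems with spectral radius at most one, the worst value of $\kappa_1$ lies between $1/(4\sqrt{n+1})$ and $1/\sqrt{n+2}$.

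We close this section by showing that both restrictions in Problem~\ref{prob:main}, to the volume and to one input, are needed to avoid an exponential loss. The examples use the pulse inputs of \citet{Alsalti23}.

\begin{theorem}\label{thm:limits}
Let $L=1$, and let $(A,b)$ be a controllable single-input pair with $a(z)=(z-1)^n$.
\begin{enumerate}[(i)]
\item For $B=b$, there is a trajectory whose input is $1$-persistently exciting of order $n+1$ and for which
\[
\prod_{i=1}^k\sigma_i(\ctrb^{-1}X_\perp)^{1/k}\leq2^{-(n-k)},\quad k=1,\dots,n.
\]
\item For $B=[\,b\;\;{-A^{n+1}b}\,]$, there is a trajectory with $x(0)=0$ whose input is $1$-persistently exciting of order $n+1$ and for which
\[
\gm(X_\perp)\leq2^{-(n-1)/4}\gm(\ctrb(A,B)).
\]
\end{enumerate}
\end{theorem}

\begin{pf}
Both claims are invariant under changes of state coordinates, so assume that $\ctrb(A,b)=I$. Since $(A-I)^n=0$, the entries of $A^tb$ are polynomials in $t$ of degree less than $n$. The determinant below is therefore a constant multiple of a Vandermonde determinant, and the choice $t_i=i$ fixes the constant:
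\[
\det\begin{bmatrix}A^{t_0}b&\cdots&A^{t_{n-1}}b\end{bmatrix}=\prod_{i<j}\frac{t_j-t_i}{j-i}.
\]
Choose $t_i=i$ for $i<n-k$ and $t_j=j+n+1$ for $j\geq n-k$. The determinant becomes
\begin{equation}\label{eq:minor}
\prod_{i<n-k\leq j}\frac{j-i+n+1}{j-i}\geq2^{k(n-k)}.
\end{equation}
The vectors $b,\dots,A^{n-1}b$ are the coordinate vectors, so this number is also the trailing $k\times k$ principal minor of $A^{n+1}$.

For~(i), let $T=2n+1$, let $u(n)=1$, and let all other inputs vanish. The Hankel matrix of depth $n+1$ is a permutation matrix. Take $x(0)=-A^{-n-1}b$. Then $x(t)=-A^{t-n-1}b$ for $t\leq n$, and $x(t)=0$ afterwards. The projection sets the column $x(n)$ to zero, so the nonzero columns of $X_\perp$ form $-A^{-n-1}$. The product of its $k$ smallest singular values is the reciprocal of the product of the $k$ largest singular values of $A^{n+1}$. The latter product is at least the modulus of any $k\times k$ minor. Now apply~\eqref{eq:minor}.

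For~(ii), let $T=3n+2$, $u(n)=[1;0]$ and $u(2n+1)=[0;1]$, with all other inputs zero. The Hankel matrix is again a permutation matrix. From $x(0)=0$ we obtain $x(n+1+j)=A^jb$ for $0\leq j\leq n$. All other states vanish, because the second pulse cancels the first. The projection sets the column $x(2n+1)$ to zero, so $X_\perp X_\perp^\top=I$. On the other hand, the determinant in~\eqref{eq:minor} is, up to sign, a maximal minor of $\ctrb(A,B)$. With $k=\lfloor n/2\rfloor$, the Cauchy--Binet formula gives $\gm(\ctrb(A,B))^n\geq2^{k(n-k)}\geq2^{n(n-1)/4}$.
\proofend
\end{pf}

These examples show where Theorem~\ref{thm:known}(ii) is already of the right order. If the spectral radius is at most one, then $\|a\|\leq2^n$. Moreover, the first $n+1$ Taylor coefficients of $\prod_k(1-\lambda_kz)^{-1}$ have absolute sum at most $\binom{2n}{n}\leq4^n$. Up to reversal of its columns, $\|a\|\bar D$ is triangular Toeplitz with symbol $\prod_k(1-\lambda_kz)$. Hence $\|\bar D^{-1}\|\leq8^n$, and Theorem~\ref{thm:known}(ii) gives
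\[
X_\perp X_\perp^\top\succeq\frac{\alpha^2\,64^{-n}}{n+1}\,\ctrb\ctrb^\top
\]
for every $m$. On this class, with $L=1$, the worst-case constant is thus $e^{-\Theta(n)}$ for the weakest direction with one input, and also for the volume with two inputs. For the volume with one input it is $\Theta(n^{-1/2})$.

%===============================================================================
\section{Numerical Example}\label{sec:examples}

Consider a chain of $n$ integrators with one input and $L=1$. Table~\ref{tab:integrators} evaluates the benchmark~\eqref{eq:benchmark} and the two bounds of Theorem~\ref{thm:explicit}(ii). The latter are rounded outwards.

\begin{table}[h]
\centering
\caption{Bounds on $\kappa_1$ for $n$ integrators.}\label{tab:integrators}
\begin{tabular}{rccc}
\hline
$n$ & benchmark~\eqref{eq:benchmark} & lower bound & upper bound\\
\hline
2 & $1.5\times10^{-1}$ & 0.3581 & 0.3800\\
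5 & $1.5\times10^{-2}$ & 0.3115 & 0.3160\\
10 & $3.8\times10^{-4}$ & 0.2549 & 0.2561\\
20 & $3.1\times10^{-7}$ & 0.1973 & 0.1976\\
\hline
\end{tabular}
\end{table}

The first row is the double integrator of \citet{Coulson22}, for which $\gm(\ctrb)=1$. Their reported value $\rho=0.105$ certifies about $0.06\,\alpha$ for each singular value, and hence for the geometric mean. The best possible guarantee for the geometric mean lies between $0.358\,\alpha$ and $0.380\,\alpha$.

Theorem~\ref{thm:main} is also easy to evaluate for other single-input systems.

\emph{Stable systems.} If the spectral radius is at most $s<1$, the Cauchy--Schwarz inequality gives $\omega_N(A)\leq(1-s^2)^{-1/2}$. Hence $\kappa_L(A)\geq\sqrt{1-s^2}/14$, independently of $n$ and $L$.

\emph{Several resonances.} Let $a(z)=(z^J-1)^{n/J}$, where $J$ divides $n$. For $\|p\|=1$ and $\deg p\leq N$,
\[
\begin{aligned}
|\det p(A)|^{2/n}&\leq\frac1J\sum_{\zeta^J=1}|p(\zeta)|^2\\
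&=\sum_{i=0}^{J-1}\Bigl(\sum_{j\equiv i\bmod J}p_j\Bigr)^2\leq\Bigl\lceil\frac{N+1}{J}\Bigr\rceil.
\end{aligned}
\]
Equality holds when $p$ is proportional to $\sum_{0\leq l\leq N/J}z^{Jl}$. Thus $\kappa_L(A)$ has order $\sqrt{J/N}$. The square-root loss fades as the poles spread around the circle.

\emph{Unstable systems.} Take $p(z)=\theta_1+\theta_2z^N$ and apply~\eqref{eq:average} with $d=2$, where $\mathbb E\log|\theta_1|=-\log2$. This gives $\omega_N(A)\geq\mu(A)^{N/n}/2$, so $\kappa_L(A)\leq98\,\mu(A)^{-N/n}$. The power of the Mahler measure in~\eqref{eq:mahler} is therefore necessary for every system.

%===============================================================================
\section{Conclusion}\label{sec:conclusion}

For every controllable single-input system, we determined up to a universal factor the geometric mean of the singular values that persistency of excitation guarantees for the projected state data. When the spectral radius is at most one and the excitation order is $n+1$, the loss relative to the Kalman matrix is at most $4\sqrt{n+1}$. Integrators show that its order cannot be reduced. No polynomial bound of this kind holds for the weakest direction, or for the full Kalman matrix of a system with two inputs.

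Two questions remain open. We do not know whether integrators are asymptotically the worst systems with spectral radius at most one, which would replace the factor four by $1+o(1)$. For several inputs, we have a bound through each single input direction, but no matching description for each system.

%===============================================================================
\end{document}
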